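\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{booktabs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\gLP}{\gamma_{\mathrm{LP}}}
\newcommand{\gstar}{\gamma^{\star}}
\newcommand{\gday}{\gamma_{\mathrm{day}}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}

\title{Forced Periods and Certified Daily Plans for Aircraft Routing
with Maintenance Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An airline flies the same timetable every day, and each aircraft must
spend a night at a maintenance base at least once every $\gamma$ days.
The classical models look only for routings that also repeat every
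day. Meunier, Parmentier, and Tellache proved that this restriction is
harmless when $\gamma \leq 4$. We settle the question for all larger
$\gamma$.

We treat aircraft as relocating resources with clocks, and we study
the linear relaxation that packs their base-to-base chains. There are
three results. First, the restriction fails for every $\gamma \geq 5$.
A half-integral kernel, with thirty aircraft when $\gamma = 5$, can be
flown on a two-day cycle but on no daily or weekly one (Theorem~1).
Second, no fixed cycle length repairs the failure. For every fixed
$\gamma \geq 5$, the shortest feasible period for $m$ aircraft is
$2^{\Theta(m)}$ in the worst case, and deciding whether a timetable
can be flown at all is PSPACE-complete (Theorem~2). Third, an
approximate periodicity theorem survives. If any routing meets the
interval $\gamma$, then a daily routing meets an interval
$O(\gamma^4)$, whatever the size of the fleet. It can be computed from
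the relaxation in expected polynomial time (Theorem~3).
\end{abstract}

\section{Introduction}
\label{sec:intro}

Airlines decide each night which aircraft will fly which part of the
next day's timetable. A day of flying moves an aircraft to another
airport and advances its maintenance clock. Only a night at a base
resets the clock. When the timetable repeats daily, the standard
models ask for one set of overnight connections and use it forever
\citep{clarke1997,gopalan1998,talluri1998}. The timetable itself
imposes no such requirement. \citet{meunier2025} pointed out that the
literature had adopted it without proof. They showed that it loses
nothing when maintenance is due at least every four days. To our
knowledge, every longer interval has remained open.

\textbf{If a daily timetable can be flown at all, can it be flown by a
plan that repeats daily?} Our approach comes from trucking.
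\citet{chandrasekaran2026} studies trucks that relocate and carry
clocks, and obtains both a policy and a bound from a relaxation that
packs service chains. That paper also shows where the relaxation
breaks. Chains that overlap in an odd cycle admit a half-integral
packing better than any integral one, and copies of this kernel keep
the gap open at every scale. Over a finite horizon, that packing is an
artifact of the relaxation. On a repeating timetable it may be a real
plan, because weight $\frac12$ can mean \emph{every other day}. We
build an odd cycle for which this happens, and then use it as a memory
cell.

\begin{enumerate}
\item \textbf{The threshold (\S\ref{sec:kernel}).} For every
  $\gamma \geq 5$, some timetable can be flown with period two and
  with no odd period (Theorem~\ref{thm:kernel}). The four-day theorem
  is therefore best possible. After replication, one base serves the
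  two-day plan, while a daily plan needs a number of bases
  proportional to the fleet.
\item \textbf{Periods and complexity (\S\ref{sec:universal}).} Wired
  together, the cells simulate any Boolean recurrence. Any period $p$
  can be forced with $O(\gamma \log p)$ aircraft, and feasibility is
  PSPACE-complete for each $\gamma \geq 5$
  (Theorem~\ref{thm:universal}). For $\gamma \leq 4$ it is polynomial,
  so the complexity is now known for every $\gamma$.
\item \textbf{Plan and certificate (\S\ref{sec:rounding}).} Every
  solution of the relaxation rounds to a daily routing with interval
  $O(\gamma^4)$ (Theorem~\ref{thm:round}). Measured in days between
  checks, the cost of daily repetition is bounded independently of the
  network.
\end{enumerate}

\subsection{Related work}
\label{sec:related}

\paragraph{Aircraft maintenance routing.} We use the line-of-flight
model of \citet{feo1989} and \citet{gopalan1998}. The latter paper and
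\citet{talluri1998} study daily routings with three- and four-day
intervals. Formulations with one variable per base-to-base chain are
standard \citep{barnhart1998}. The closest work is
\citet{meunier2025}. Besides the four-day theorem, it proves
NP-hardness of a non-periodic version. We know of no earlier
separation between daily and general routings in this model, and of no
lower bound beyond NP-hardness.

\paragraph{Periodic optimization.} Without maintenance clocks, a
periodic timetable can be covered optimally by network flow
\citep{orlin1982}. \citet{orlin1981} showed that periodic versions of
satisfiability and other NP-complete problems are PSPACE-complete. Our
encoding of a computation as a recurrence follows his idea. The new
step is to realize recurrences with identical aircraft and a five-day
clock.

\paragraph{Length-bounded flows.} Packing paths of bounded length is
NP-hard \citep{itai1982}, and its relaxation is not integral
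\citep{baier2010}. These facts do not decide our question, since a
fractional packing need not be flyable with any period
(Remark~\ref{rem:night}).

\paragraph{Rounding.} Theorem~\ref{thm:round} draws on tour splitting
\citep{frederickson1978}, on the selection of independent
representatives by the local lemma \citep{alon1988,moser2010}, and on
assignment rounding \citep{lenstra1990}. Ordinary tour splitting adds
trips to the depot. Here no flight can be added, so those trips must
be taken out of the timetable.

\section{Model}
\label{sec:model}

\subsection{Lines, bases, and routings}

A \emph{timetable} is a directed graph $D = (V, A)$ in which every
vertex has equal in-degree and out-degree, together with a set
$B \subseteq V$ of \emph{bases}. Vertices are airports. An arc, called
a \emph{line}, is one day's work for one aircraft. There are $m = |A|$
aircraft, and each line is flown once a day. A line is \emph{inner} if
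neither end is a base. A \emph{trail} is a walk that repeats no line.

A \emph{routing} is a sequence $(\pi_t)_{t \in \mathbb{Z}}$ of
permutations of $A$ such that $\pi_t(c)$ starts where $c$ ends. The
aircraft that flies $c$ on day $t$ flies $\pi_t(c)$ on day $t+1$. We
call $\pi_t$ the \emph{connections} of night $t$.

\begin{itemize}
\item \textbf{Interval.} A routing has interval $\gamma$ if, for every
  aircraft, any $\gamma$ consecutive lines include one that ends at a
  base. For $\gamma \geq 2$, this says that no aircraft flies
  $\gamma - 1$ inner lines in a row.
\item \textbf{Period.} A routing has period $p$ if $\pi_{t+p} = \pi_t$
  for all $t$. It is \emph{daily} if it has period one. A daily
  routing is a partition of $A$ into closed trails around which the
  aircraft circulate.
\end{itemize}

If every aircraft repeats its own route after $p$ days, the routing
has period $p$. Our lower bounds on periods thus apply to that notion
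as well. Let $\gstar$ be the least interval of any routing, and
$\gday$ the least interval of a daily routing.

\subsection{Age patterns}

The \emph{age} of a line on a given day counts the lines that its
aircraft has flown since it last left a base, the current line
included. An \emph{age pattern} is a sequence of maps
$a_t : A \to \{1, \dots, \gamma\}$, $t \in \mathbb{Z}$, with two
properties. Every line leaving a base has age $1$. At every
$v \notin B$ and for every $t$,
\begin{equation}
  \{\, a_t(c) + 1 : c \text{ enters } v \,\}
  \;=\; \{\, a_{t+1}(c) : c \text{ leaves } v \,\}
  \quad \text{as multisets.}
  \label{eq:ages}
\end{equation}

\begin{lemma}[Ages suffice]
\label{lem:ages}
A routing with interval $\gamma$ exists if and only if an age pattern
exists. The same holds with a prescribed period $p$ on both sides. If
such a routing exists, then one exists with period at most $\gamma^m$.
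\end{lemma}

\begin{proof}
The ages of a routing form a pattern, and they inherit its period.
Conversely, take a pattern. Connect lines according to \eqref{eq:ages}
away from the bases and arbitrarily at the bases, repeating the
choices with the pattern's period. Along any route the age rises by
one each day until a base is reached. It never exceeds $\gamma$, so
the interval is met. Finally, two of any $\gamma^m + 1$ consecutive
maps $a_t$ coincide, and the stretch between them can be repeated
forever.
\end{proof}

The last argument also applies to a routing that starts on day $1$,
once every aircraft has visited a base. One-sided and two-sided time
therefore give the same feasibility problem.

\subsection{The chain relaxation}

A \emph{chain} is a walk of at most $\gamma$ lines that starts and
ends at bases and meets no base in between. Let $n_P(c)$ be the number
of times chain $P$ uses line $c$. The relaxation is
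\begin{equation}
  \sum_P n_P(c)\, x_P = 1 \quad \forall c \in A, \qquad x \geq 0.
  \label{eq:lp}
\end{equation}
It is equivalent to a flow system with one variable for each line and
age. Hence a solution with polynomial support can be found in time
polynomial in $m$ and $\gamma$, if one exists. Let $\gLP$ be the least
$\gamma$ for which \eqref{eq:lp} is feasible.

\begin{lemma}[The bound]
\label{lem:bound}
We have $\gLP \leq \gstar \leq \gday$. A daily routing with interval
$\gamma$ exists if and only if \eqref{eq:lp} has an integral solution.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:ages} we may take a routing with some period $p$.
Let $p\,x_P$ be the number of days per period on which an aircraft
starts $P$. Each line is flown $p$ times per period, so $x$ solves
\eqref{eq:lp}. It is integral when $p = 1$. Conversely, an integral
solution partitions $A$ into chains. As many chains start as end at
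each base, so they link up into closed trails.
\end{proof}

The next statement contains the theorem of \citet{meunier2025}, and we
claim no novelty for it. We include a proof so that both sides of the
threshold are established in the same notation.

\begin{proposition}[Exactness up to four days]
\label{prop:four}
If $\gamma \leq 4$ and \eqref{eq:lp} is feasible, then there is a
daily routing with interval $\gamma$.
\end{proposition}

\begin{proof}
Let $\gamma = 4$. An inner line of a chain follows its first line or
precedes its last line. So $x$ fractionally matches each inner line to
a line from a base to its tail, or to a line from its head to a base.
Each of those lines receives weight at most one. Take an integral
matching, make its pairs connections, and complete the connections
arbitrarily. Every inner line now has a non-inner neighbor on its
route. Hence no three inner lines are consecutive.

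For $\gamma = 3$, an inner line both follows the first line and
precedes the last. Two matchings then make both of its neighbors
non-inner. For $\gamma \leq 2$, any connections work.
\end{proof}

\section{Limits of Daily Repetition}
\label{sec:kernel}

\begin{theorem}[Four days is the threshold]
\label{thm:kernel}
Let $\gamma \geq 5$ and $n \geq 1$. There is a timetable with one base
and $6\gamma n$ lines that has a routing with interval $\gamma$ and
period two. It has no routing with interval $\gamma$ and odd period,
even if any $n - 1$ further airports are made bases.
\end{theorem}

Call a timetable \emph{tight} if $m = \gamma d$, where $d$ is the
number of lines that leave bases.

\begin{lemma}[No early maintenance]
\label{lem:tight}
In every age pattern of a tight timetable, each line entering a base
has age $\gamma$.
\end{lemma}

\begin{proof}
Let $N_i(t)$ count the lines of age $i$ on day $t$. Then $N_1(t) = d$.
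For $i < \gamma$, the count $N_{i+1}(t+1)$ equals $N_i(t)$ minus the
number of those lines that enter a base. So $N_i(t) \leq d$ for all
$i$ and $t$. Since $\sum_i N_i(t) = \gamma d$, equality holds
throughout, and nothing is ever subtracted.
\end{proof}

\subsection{The register}

Our timetables consist of one base, a \emph{core} of other airports
and lines, and paths of two kinds. A \emph{supply of age $j$} at a
core airport $v$ is a new path of $j$ lines from the base to $v$. A
\emph{demand of age $j$} at $v$ is a new path of $\gamma - j$ lines
from $v$ to the base. We use only $j \leq 4$, so these paths are
nonempty when $\gamma \geq 5$.

Suppose the timetable is tight. A supply path has ages $1, \dots, j$.
By Lemma~\ref{lem:tight}, a demand path has ages $j+1, \dots, \gamma$.
Age patterns are therefore exactly the assignments of ages to core
lines that satisfy
\begin{equation}
  \{ a_t(c) : c \text{ enters } v \} \uplus \mathrm{Sup}(v)
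  \;=\;
  \{ a_{t+1}(c) - 1 : c \text{ leaves } v \} \uplus \mathrm{Dem}(v)
  \label{eq:balance}
\end{equation}
at each core airport $v$. Here $c$ ranges over core lines, and
$\mathrm{Sup}(v)$ and $\mathrm{Dem}(v)$ are the multisets of supply
and demand ages at $v$.

A \emph{sink} is a core airport with no supplies and no outgoing core
lines. It has one demand for each incoming line, and all of its
demands have age $2$ or $3$. A \emph{register} has five airports
$s, u, \bar s, \bar u, o$, with
\[
  \mathrm{Sup}(s) = \mathrm{Sup}(\bar s) = \{1, 2\}, \qquad
  \mathrm{Sup}(u) = \mathrm{Sup}(\bar u) = \{1\}, \qquad
  \mathrm{Dem}(o) = \{2, 4\},
\]
and eight core lines:
\[
\begin{array}{llll}
  e : s \to u, \quad & f : s \to \text{a sink}, \quad &
  g : u \to \text{a sink}, \quad & h : u \to o, \\[2pt]
  \bar e : \bar s \to \bar u, & \bar f : \bar s \to \text{a sink}, &
  \bar g : \bar u \to \text{a sink}, & \bar h : \bar u \to o.
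\end{array}
\]
The pair $(f, \bar f)$ is its \emph{present port}, and $(g, \bar g)$
is its \emph{past port}. A port \emph{carries} the bit $\beta$ on a
day when its unbarred line has age $2 + \beta$ and its barred line has
age $3 - \beta$.

\begin{lemma}[One night of memory]
\label{lem:register}
Suppose the four port lines always have age $2$ or $3$. Then
\eqref{eq:balance} holds at the five airports of the register if and
only if there is a signal $w : \mathbb{Z} \to \{0,1\}$ with
\begin{equation}
\begin{aligned}
  a_t(e) &= 3 - w(t), & a_t(f) &= 2 + w(t), \\
  a_t(g) &= 2 + w(t-1), \qquad & a_t(h) &= 4 - 2w(t-1),
\end{aligned}
\label{eq:register}
\end{equation}
and the barred lines obey the same formulas with $1 - w$ in place of
$w$. In particular, on day $t$ the present port carries $w(t)$ and the
past port carries $w(t-1)$.
\end{lemma}

\begin{proof}
\emph{Step 1 (writing the bit).} Balance at $s$ says
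$\{a_t(e), a_t(f)\} = \{2,3\}$. Define $w(t) = a_t(f) - 2$.

\emph{Step 2 (reading it a day later).} Balance at $u$ says
$\{a_{t+1}(g), a_{t+1}(h)\} = \{2,\, 4 - w(t)\}$. Line $g$ cannot have
age $4$. By balance at $o$, line $h$ cannot have age $3$. So the ages
of $(g,h)$ are $(3,2)$ if $w(t) = 1$, and $(2,4)$ if $w(t) = 0$.

\emph{Step 3 (the other half).} The barred lines define a signal
$\bar w$ in the same way. Balance at $o$ says $\bar w = 1 - w$.
Conversely, the stated ages satisfy all five balances for any $w$.
\end{proof}

\subsection{Wiring}

We attach every port to exactly one of the following two devices. Each
device takes $j \geq 1$ ports, which carry bits
$\beta_1, \dots, \beta_j$.

\begin{itemize}
\item \textbf{Tie.} There are $j$ sinks, each with demands $\{2,3\}$.
  Sink $i$ receives the unbarred line of port $i$ and the barred line
  of port $i+1$, with indices modulo $j$. Balance holds if and only if
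  $\beta_1 = \dots = \beta_j$.
\item \textbf{Sum with target $\tau \in \{0, \dots, j\}$.} One sink
  receives the unbarred lines. It has $\tau$ demands of age $3$ and
  $j - \tau$ of age $2$. A second sink receives the barred lines, with
  the two counts exchanged. Balance holds if and only if
  $\beta_1 + \dots + \beta_j = \tau$.
\end{itemize}

Any such assembly is a tight timetable. Indeed, each device has one
demand of age $2$ and one of age $3$ per port. So each register
accounts for six supplies and six demands, and all degrees balance.
Its supplies have $8$ lines, its core has $8$, and its demands have
$6\gamma - (2+4) - 2(2+3)$. The total is $6\gamma$ lines, of which six
leave the base. Balance at the sinks gives the hypothesis of
Lemma~\ref{lem:register}. Hence \emph{the age patterns of an assembly
correspond exactly to the choices of signals that satisfy every device
on every day}.

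\paragraph{The kernel.} Take one register and attach both of its ports
to a sum with target $1$. Thus $f$ and $g$ enter a sink $k$, the lines
$\bar f$ and $\bar g$ enter a sink $\bar k$, and each sink has demands
$\{2,3\}$. Three checks prove Theorem~\ref{thm:kernel}.

\emph{Check 1 (a two-day plan).} The following ages satisfy
\eqref{eq:balance}.
\begin{center}
\begin{tabular}{lcccccccc}
\toprule
 & $e$ & $f$ & $g$ & $h$ & $\bar e$ & $\bar f$ & $\bar g$ & $\bar h$ \\
\midrule
even days & 2 & 3 & 2 & 4 & 3 & 2 & 3 & 2 \\
odd days  & 3 & 2 & 3 & 2 & 2 & 3 & 2 & 4 \\
\bottomrule
\end{tabular}
\end{center}

\emph{Check 2 (no odd period).} Every age pattern satisfies
$w(t) + w(t-1) = 1$. The signal alternates, so every period is even.

\emph{Check 3 (replication).} Glue $n$ kernels together at the base.
Condition \eqref{eq:ages} does not link different copies, so the
two-day plan remains valid. If fewer than $n$ bases are added, some
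copy receives none. Check~2 applies to that copy. \qed

\begin{remark}[The odd cycle]
\label{rem:odd}
Name a chain by its supply age and its core lines. The chains $(1;f)$,
$(2;f)$, and $(1;e,g)$ overlap in pairs. The first two share $f$. The
last two share the demand of age $3$ at $k$. The first and last share
the supply of age $1$ at $s$. No other chain of length $\gamma$ uses
these shared lines, so each of the three has weight $\frac12$ in
\eqref{eq:lp}. This is the obstruction of \citet{chandrasekaran2026}.
The two-day plan flies each chain on alternate days.
\end{remark}

\begin{remark}[A weaker form of repetition also fails]
One might ask only that any two aircraft fly the same set of lines or
disjoint sets. Split the kernel's base into six bases, each joining
one demand path to one supply path. The ages now determine all
connections. For even $\gamma$, join the demand of age $2$ at $o$ to
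the supply at $u$. For odd $\gamma$, join it to the supply of age $1$
at $s$, and join the demand of age $3$ at $k$ to the supply at $u$.
Consider the aircraft that flies the supply at $u$ on a day with
$w(t) = 1$. It repeats the chain $(1;h)$ for even $\gamma$, and it
alternates $(1;h)$ with $(1;e,g)$ for odd $\gamma$. It never uses the
demand of age $2$ at $k$. The aircraft that flies the same supply line
one day later does.
\end{remark}

\section{Long Periods and Complexity}
\label{sec:universal}

\begin{theorem}[Forced periods and hardness]
\label{thm:universal}
The following hold, already for timetables with one base.
\begin{enumerate}
\item[(a)] For all $\gamma \geq 5$ and $p \geq 2$, some timetable with
  $O(\gamma \log p)$ lines has a routing with interval $\gamma$ and
  period $q$ exactly when $p$ divides $q$. For fixed $\gamma \geq 5$,
  the worst-case shortest period over feasible timetables with at most
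  $m$ lines is $2^{\Theta(m)}$.
\item[(b)] For every fixed $\gamma \geq 5$, deciding whether a routing
  with interval $\gamma$ exists is PSPACE-complete.
\item[(c)] For every $\varepsilon > 0$, approximating $\gstar$ within
  a factor $\frac43 - \varepsilon$ is PSPACE-hard, and some timetable
  has $\gday \geq (\frac43 - \varepsilon)\gstar$.
\end{enumerate}
\end{theorem}

Let $R$ be a circuit of NAND gates whose input is a pair of $n$-bit
strings. Its size $|R|$ counts inputs and gates. An \emph{orbit} of
$R$ is a sequence $\sigma : \mathbb{Z} \to \{0,1\}^n$ with
$R(\sigma(t-1), \sigma(t)) = 1$ for all $t$.

\begin{lemma}[Simulation]
\label{lem:simulate}
Given $R$ and $\gamma \geq 5$, one can build a timetable with one base
and $O(\gamma |R|)$ lines, in time polynomial in $\gamma |R|$, whose
age patterns are in period-preserving bijection with the orbits of
$R$.
\end{lemma}

\begin{proof}
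\emph{Step 1 (gates are sums).} Use one binary signal for each bit of
$\sigma$. For a gate with input values $\alpha$ and $\beta$ on day
$t$, introduce two signals $\xi$ and $\nu$, and require
\[
  \alpha + \beta + \xi(t) + \nu(t) + \nu(t) = 3 .
\]
For $\alpha + \beta = 0, 1, 2$, the unique solutions are
$(\xi, \nu) = (1,1), (0,1), (1,0)$. So $\nu(t)$ is the output of the
gate. One more equation sets the output of the circuit to $1$. Each
term of each equation is the value of a signal on day $t$ or day
$t-1$. The solutions are the orbits, each with its uniquely determined
gate signals.

\emph{Step 2 (copies of a signal).} Suppose $w(t)$ occurs $i$ times in
the equations and $w(t-1)$ occurs $j$ times. Take a master register
and $i + j$ further registers. With one tie, join the past ports of
the master and of the first $i$ further registers. With another, join
the present ports of the master and of the remaining $j$. The ties
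hold on all days exactly when these registers have the same signal.
They leave $i$ present ports and $j$ past ports free.

\emph{Step 3 (assembly).} Give each occurrence its own free port, and
realize each equation by a sum. Every port is now attached exactly
once. There are $O(|R|)$ registers, each accounting for $6\gamma$
lines. The correspondence between signals and age patterns commutes
with shifts of time, so it preserves periods.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
\emph{Step 1 (a counter).} Let $R(\sigma, \sigma')$ test that
$\sigma < p$ and that $\sigma'$ is the remainder of $\sigma + 1$
modulo $p$. In binary this takes $O(\log p)$ gates. Orbits exist, and
their periods are exactly the multiples of $p$.
Lemmas~\ref{lem:ages} and~\ref{lem:simulate} give the first claim of
(a), and with it the lower bound $2^{\Omega(m)}$. The upper bound
$\gamma^m$ is in Lemma~\ref{lem:ages}.

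\emph{Step 2 (membership).} By Lemma~\ref{lem:ages}, it suffices to
guess a map $a_0$ and then valid successors $a_1, a_2, \dots$ until
$a_0$ recurs. Only three maps are stored at a time. Nondeterministic
polynomial space equals PSPACE \citep{savitch1970}.

\emph{Step 3 (hardness).} Fix a deterministic polynomial-space machine
and an input. Let $\sigma$ encode a configuration and a counter. The
counter has polynomially many bits, enough to exceed the number of
configurations. Let $R$ allow two kinds of transition. The first makes
one step of the machine and increments the counter, without overflow.
The second goes from any accepting configuration to the initial
configuration with counter zero. Such an $R$ can be built in
polynomial time.

If the machine accepts, repeating its computation gives an orbit.
Conversely, the counter forces every orbit to use the second kind of
transition infinitely often. Between two consecutive uses, the machine
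runs from its initial configuration to acceptance. With
Lemma~\ref{lem:simulate}, this proves (b).

\emph{Step 4 (stretching).} Let $D$ be an assembly for $\gamma = 5$.
Form $D_r$ by replacing each inner line with a path of $r$ lines.

Suppose $(\pi_t)$ routes $D$ with interval $5$. On night $t$, use the
connections of $\pi_{\lfloor t/r \rfloor}$ at the original airports of
$D_r$. Between base visits, an aircraft reaches original airports
every $r$ nights, so it follows consecutive members of $(\pi_t)$. It
flies at most $3r$ inner lines in a row. Hence $D_r$ has a routing
with interval $3r + 2$.

Conversely, suppose $D_r$ has a routing with interval $4r + 1$. On
night $t$, use in $D$ the connections that this routing makes on night
$rt$. Four consecutive inner lines in $D$ would give $4r$ consecutive
inner lines in $D_r$, which is excluded. Hence $D$ has a routing with
interval $5$. It is daily if the routing of $D_r$ is daily.

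By Step~3, it is PSPACE-hard to distinguish $\gstar \leq 3r+2$ from
$\gstar \geq 4r+2$. The stretched kernel has $\gstar \leq 3r+2$ and
$\gday \geq 4r+2$. A large constant $r$ gives (c).
\end{proof}

\begin{remark}[Fractional does not mean flyable]
\label{rem:night}
Apply Steps 2--3 of Lemma~\ref{lem:simulate} to the equation
$w(t) + w(t) = 1$. The resulting timetable has no routing with
interval $\gamma$. Yet every sink has demands $\{2,3\}$, and weight
$\frac12$ on each chain of length $\gamma$ solves \eqref{eq:lp}. The
kernel can be flown because its odd cycle compares two different days.
\end{remark}

\section{Certified Daily Routings}
\label{sec:rounding}

The least interval $\gstar$ is hard to compute, and attaining it may
take an exponential period. We now show that the relaxation that
bounds $\gstar$ also yields a daily plan.

\begin{theorem}[Approximate periodicity]
\label{thm:round}
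If \eqref{eq:lp} is feasible for $\gamma$, then a daily routing with
interval $C\gamma^4$ can be found in expected polynomial time, where
$C = 20000$. Hence
\[
  \gLP \;\leq\; \gstar \;\leq\; \gday \;\leq\; C\,\gLP^{\,4}.
\]
\end{theorem}

We use two published results in the following forms.

\begin{itemize}
\item \textbf{Local lemma} \citep{moser2010}. Let finitely many bad
  events be determined by independent random variables. Suppose that,
  for each event, the events sharing a variable with it (itself
  included) have total probability at most $\frac14$. Then resampling
  finds an outcome that avoids all of them, in an expected number of
  steps at most the number of events. (Give each event $E$ the weight
  $2\Pr(E)$ in their theorem.)
\item \textbf{Assignment rounding} \citep{lenstra1990}. Suppose jobs
  of size at most $\kappa$ are assigned fractionally to machines, with
  loads at most $\kappa$. Then each job can be assigned whole to one
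  of the machines it uses, with loads at most $2\kappa$, in polynomial
  time.
\end{itemize}

By Proposition~\ref{prop:four}, assume $\gamma \geq 5$. Merge all
bases into one vertex $b$. It suffices to partition $A$ into closed
trails through $b$ of length at most $C\gamma^4$. Cutting them at $b$
gives chains, and Lemma~\ref{lem:bound} applies.

Every line lies on a chain, so the merged graph has an Euler tour. Fix
one, and set
\[
  M = 2\gamma^2, \qquad N = 100\gamma, \qquad L = 2MN = 400\gamma^3 .
\]
If $m < L$, the tour itself is short enough. Otherwise divide it into
consecutive \emph{blocks} of $L$ lines, with one leftover stretch of
fewer than $L$ lines. Divide each block into $N$ \emph{windows} of
$2M$ consecutive lines.

\begin{lemma}[Shuttles]
\label{lem:shuttle}
In expected polynomial time, one can find line-disjoint closed trails
through $b$, one for each block, with the following properties. Each
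trail, called a \emph{shuttle}, contains a line of its block and has
at most $2\gamma + 2M$ lines. At most $2\gamma$ of its lines are
followed on the tour by a line outside the shuttle.
\end{lemma}

\begin{proof}
\emph{Step 1 (random access to the base).} For a line $c$, choose a
chain $P$ and an occurrence of $c$ in it, each such pair with
probability $x_P$. This is a distribution by \eqref{eq:lp}. Let
$\In(c)$ be the prefix that ends with this occurrence, and $\Out(c)$
the suffix that starts with it. If a line repeats in either walk,
delete the part from its first occurrence to just before its last.
Continue until both walks are trails. Then $\In(c)$ starts at $b$ and
ends with $c$, and $\Out(c)$ starts with $c$ and ends at $b$. Each has
at most $\gamma$ lines. For every line $z$,
\begin{equation}
  \sum_{c \in A} \Pr[z \in \In(c)]
  \;\leq\; \sum_{P \ni z} |P|\, x_P \;\leq\; \gamma,
  \label{eq:load}
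\end{equation}
and the same holds for $\Out$.

\emph{Step 2 (a disjoint pair).} Fix a window. Choose $c$ uniformly in
its first half and $c'$ uniformly in its second half. Draw $\In(c)$
and $\Out(c')$, with all choices independent. By \eqref{eq:load}, a
given line lies in $\Out(c')$ with probability at most $\gamma/M$. So
the two trails share a line with probability at most
$\gamma^2/M = \frac12$. Repeat the whole draw until they share none.
This at most doubles the probability of any event.

\emph{Step 3 (closing the pair).} Follow the tour from $c$ to $c'$.
Let $y$ be the last line of this stretch that lies in $\In(c)$. Let
$y'$ be the first line after $y$ that lies in $\Out(c')$. Both exist
within the stretch, because $c \in \In(c)$ and
$c' \in \Out(c') \setminus \In(c)$. The shuttle follows $\In(c)$
through $y$, then the tour up to $y'$, then $\Out(c')$ from $y'$ on.
The lines strictly between $y$ and $y'$ lie in neither trail, so the
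shuttle is a closed trail. Each of those lines is followed on the tour
by another line of the shuttle. This gives all the stated properties
except disjointness.

\emph{Step 4 (different blocks).} Independently for each block $i$,
choose a uniform window $Z_i$ and carry out Steps 2--3. Let $U_i$ be
the set of lines of the two trails drawn. Then $|U_i| \leq 2\gamma$,
and the shuttle lies in $U_i \cup Z_i$. The windows are disjoint, so
\eqref{eq:load} gives, for every line $z$,
\[
  \sum_j \Pr[z \in U_j] \;\leq\; \frac{2 \cdot 2\gamma}{MN},
  \qquad
  \sum_j \Pr[z \in Z_j] \;\leq\; \frac{1}{N}.
\]
For $i \neq j$, let $E_{ij}$ be the event that $U_i \cup Z_i$ meets
$U_j \cup Z_j$. Then $U_j$ meets $U_i \cup Z_i$, or $Z_j$ meets $U_i$.
Conditioning on the choices of block $i$ gives
\[
  \sum_{j \neq i} \Pr(E_{ij})
  \;\leq\; (2\gamma + 2M)\,\frac{4\gamma}{MN} + \frac{2\gamma}{N}
  \;=\; \frac{10\gamma + 4}{N} \;\leq\; \frac18 .
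\]
Each event depends on two blocks. The local lemma therefore applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
\emph{Step 1 (pieces and loops).} Delete the shuttles from the tour,
and call the remaining maximal stretches \emph{pieces}. No piece
contains a whole block, so each has fewer than $3L$ lines. Charge each
piece to the shuttle that contains the preceding line of the tour. The
piece starts at an airport of that shuttle. By
Lemma~\ref{lem:shuttle}, each shuttle is charged at most
$\kappa = 2\gamma$ times.

The deleted lines form closed trails. So as many pieces start as end
at each airport, and the pieces link up into closed trails. Call these
\emph{loops}. A loop is \emph{short} if it has fewer than $\kappa$
pieces, and \emph{long} otherwise.

\emph{Step 2 (absorb the short loops).} Treat a short loop as a job
whose size is its number of pieces. Split it among the shuttles in
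proportion to its charges. Each shuttle gets load at most $\kappa$.
Assignment rounding sends each short loop to a shuttle that it
touches, with at most $2\kappa$ pieces per shuttle. Splice the loops
into their shuttles. Each enlarged shuttle is a closed trail through
$b$ of length at most
\[
  2\gamma + 2M + 2\kappa \cdot 3L \;\leq\; 13\gamma L .
\]

\emph{Step 3 (cut the long loops).} Divide each long loop into groups
of consecutive pieces, with between $\kappa$ and $2\kappa - 1$ pieces
per group. Any $j$ groups contain at least $j\kappa$ pieces, and so
they charge at least $j$ shuttles. By Hall's theorem, each group can
be given its own shuttle, charged by one of its pieces. Cut the loop
at the start of that piece. The cuts divide the long loops into
\emph{segments}. Each segment has fewer than $4\kappa$ pieces, hence
fewer than $24\gamma L$ lines.

\emph{Step 4 (reconnect).} Consider a cut at airport $v$. Split its
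shuttle at one visit to $v$, into a part from $b$ to $v$ and a part
from $v$ to $b$. Put the first part before the segment that starts at
the cut. Put the second part after the segment that ends there. Each
segment becomes a closed trail through $b$ of length at most
\[
  13\gamma L + 24\gamma L + 13\gamma L \;=\; 20000\,\gamma^4 .
\]
These trails and the shuttles that were not split partition $A$.
\end{proof}

\section{Discussion}
\label{sec:discussion}

\paragraph{What an infeasible daily model proves.} Up to four days, it
proves that the timetable cannot be flown. From five days on, it does
not, and neither does a model with any other fixed period.
Infeasibility of \eqref{eq:lp} is a valid proof for every $\gamma$. It
has a short certificate by Farkas' lemma: prices on the lines that are
nonnegative along every chain and negative in total.

\paragraph{Two prices of repetition.} A planner who insists on a daily
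plan can open more bases or lengthen the interval. The number of extra
bases can be proportional to the fleet (Theorem~\ref{thm:kernel}). The
longer interval is bounded by a function of $\gamma$ alone
(Theorem~\ref{thm:round}).

\section{Limitations}
\label{sec:limitations}

Our lower bounds use tight timetables, in which no aircraft is ever
serviced early. They do not show how often long periods are needed in
practice. The model fixes the lines of flight and has no base
capacities. Theorem~\ref{thm:round} is a structural result, and its
constant is too large for operational use. We also do not determine
the best exponent. For large $\gstar$, the worst case of $\gday$ lies
between roughly $\frac43\gstar$ and $O((\gstar)^4)$, and we do not
know whether a linear bound holds.

\section{Conclusion}
\label{sec:conclusion}

Daily routings suffice for all daily timetables exactly when the
maintenance interval is at most four days. At five days, an odd cycle
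of chains can store a bit overnight. This forces exponential periods
and makes feasibility PSPACE-complete. The chain relaxation still
supplies a lower bound on the interval, and a daily plan whose
interval is polynomial in that bound.

\end{document}
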